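# A CONDITIONAL LOWER BOUND FOR ALGEBRAIC CANONICAL POLYADIC DECOMPOSITION FROM SAMPLED FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Canonical Polyadic Decomposition (CPD) of a generic rank-$R$ tensor of size $n\times n\times K$, $K\ge R$, is determined by $O(n\log n+R)$ random fibers. The eigenvalue-based method of Sørensen and De Lathauwer needs about $n\sqrt R$ of them. We show that the exponent $1/2$ is optimal among exact algebraic algorithms of polynomial cost, provided that Learning Parity with Noise (LPN) over large prime fields is hard in dimension $\lambda$ at noise rate $\lambda^{-\delta}$ for every $\delta<1$. The algorithms may use arithmetic, random numbers, arbitrary branching, and root extractions whose degrees have a polynomially bounded product. Let $R\ge n^\varepsilon$, let $K$ be polynomial in $n$, and let the expected number of fibers lie between $2n\ln n+2R$ and $nR^{1/2-\varepsilon}$. Then, with high probability over the pattern, the CPD is generically unique, but such an algorithm finds a rank-1 term only on a set of measure zero. This follows from a conditional bound for arbitrary patterns in terms of their degrees and cycle counts. We also prove, unconditionally, that $O(n\sqrt R\log n)$ random fibers suffice for the existing method.

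**Key words.** tensor, canonical polyadic decomposition, missing fibers, algebraic algorithm, lower bound, learning parity with noise.

**AMS subject classifications.** 15A69, 15A83, 68Q17

## 1. Introduction

When a sensor fails, or when a large tensor is subsampled, data are lost one fiber at a time. Sørensen and De Lathauwer [22] showed that the CPD of such a tensor can often still be found by linear algebra and one EigenValue Decomposition (EVD). Their method extends the Simultaneous Diagonalization (SD) method of [9] and takes one equation from each fully observed $2\times2\times K$ subtensor. It needs $\binom R2$ equations. If $F$ fibers of an $n\times n\times K$ tensor are observed at random, there are about $(F/n)^4/4$ such subtensors, so $F$ must be of order $n\sqrt R$ at least. Uniqueness only requires $F$ to be of order $n\log n+R$. For $R=n$ the two numbers are $n^{3/2}$ and $n\log n$. We ask whether a better algebraic algorithm can close this gap.

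Earlier lower bounds do not answer the question. The NP-hardness of tensor rank [15] concerns worst-case inputs, which algebraic algorithms avoid by assuming generic factors [10, 18, 19]. For generic, fully observed tensors, limits have been proved for particular techniques, such as the quadratic linearization behind the SD method [8] and flattenings of bounded degree [11, 19]. The bound in [3] concerns noisy completion from individual entries. The conditional results in [5] show that certain tensor varieties cannot be cut out by easily computed equations, but they do not exclude that some easy equation exists. We know of no earlier lower bound for generic CPD with missing fibers that applies to general algebraic algorithms.

Our first contribution is such a bound, conditional on the hardness of LPN over large prime fields, a standard assumption in cryptography [6, 16, 17]. We attach to each pattern a number $D$, which is about the square of the degree for a random pattern. Theorem 4.2 excludes algebraic algorithms of polynomial cost for $I\times J\times K$ tensors, with $K$ polynomial in $n=\max(I,J)$, whenever
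$$D^{\kappa}n^{\varepsilon}\le R\le F-I-J+1 .$$
The constant $\kappa$ depends on the noise exponent $\delta$ in the assumption and tends to $1$ as $\delta\to1$. The bound is about exact algorithms, and the cost includes the product of the degrees of all extracted roots. There is no restriction on the degrees of the intermediate rational functions, on the depth of the computation, or on branching.

Our second contribution is the resulting threshold for random fibers (Theorem 5.2). The SD method succeeds generically from $O(n\sqrt R\log n)$ fibers. If LPN is hard for every $\delta<1$ and $R\ge n^\varepsilon$, no algebraic algorithm of polynomial cost succeeds between the uniqueness bound and $nR^{1/2-\varepsilon}$ fibers. This includes ranks far below $n$, where the fully observed problem is solved by a single EVD.

The proof borrows several ideas. Using pseudorandomness to rule out easy equations is the idea of natural proofs [21, 13, 14], and the link between decomposition and rank detection is emphasized in [19]. Hiding a sparse vector in a random code goes back to [1]. Dense noisy equations are converted into sparse ones in [2], and LPN is applied recursively at several scales in [7, 23]. The difficulty in our setting is that *every* generator of the observed subspace has to be a sampled rank-1 matrix, so there is no random code to start from. Section 3 builds one from nested random subsets of the pattern and then removes the traces of the construction.

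Section 2 contains the prerequisites. Section 3 shows that fiber sampled tensors have no easy equations, and Section 4 deduces the bound for algorithms. Section 5 treats random patterns and gives two illustrations.

**Notation.** Vectors, matrices and tensors are written as $\mathbf a$, $\mathbf A$ and $\mathcal X$, and $\mathbf a_r$ is column $r$ of $\mathbf A$. Factor matrices are either all real or all complex. *Generic* means outside a set of Lebesgue measure zero. For a finite set $U$, we write $U\langle\eta\rangle$ for a random subset that keeps each element independently with probability $\eta$, and $U^{[m]}$ for the list of $m$ copies of $U$.

## 2. Algebraic and computational prerequisites

### 2.1. CPD with missing fibers

Let $\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$ have size $I\times J\times K$, and put $n=\max(I,J)$. The fiber $\mathbf x_{ij\bullet}$ is observed when $(i,j)$ belongs to the *pattern* $E$. We put $F=|E|$ and view $E$ as a bipartite graph on the $I$ rows and $J$ columns. The data form the $F\times K$ matrix
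$$\mathbf Y=\boldsymbol\Phi(\mathbf A,\mathbf B)\mathbf C^T,\tag{2.1}$$
where column $r$ of $\boldsymbol\Phi(\mathbf A,\mathbf B)$ is $\boldsymbol\phi(\mathbf a_r,\mathbf b_r)$ and $\boldsymbol\phi(\mathbf a,\mathbf b)=(a_ib_j)_{(i,j)\in E}$.

Let $X\subseteq\mathbb C^F$ be the Zariski closure of the image of $\boldsymbol\phi$. It is an irreducible cone of dimension at most $I+J-1$, and it contains all unit vectors. In particular, $\boldsymbol\Phi(\mathbf A,\mathbf B)$ generically has rank $R$ if $R\le F$.

Let $d_1$ and $d_2$ be the largest row degree and the largest column degree of $E$, and let $N_k$ be its number of cycles of length $2k$. We define
$$D=\max\{d_1d_2,\ N_2^{1/2},\ N_3^{1/3},\ \dots\}.\tag{2.2}$$

### 2.2. Uniqueness and the SD method

The generalized trisecant lemma states the following. If an irreducible cone spans $\mathbb C^F$ and has codimension at least $R$, then the span of $R$ general points of the cone meets it only in the multiples of these points; see [12, Theorem 4.6.14] and [18, Section 1.1]. It has a routine consequence.

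**Proposition 2.1.** *If $E$ is connected and $R\le\min(K,F-I-J+1)$, then $\mathbf Y$ generically determines the rank-1 terms of $\mathcal X$.*

*Proof.* Generically $\mathbf Y$ has rank $R$. In any factorization $\mathbf Y=\boldsymbol\Phi(\hat{\mathbf A},\hat{\mathbf B})\hat{\mathbf C}^T$ with at most $R$ terms, the columns of $\boldsymbol\Phi(\hat{\mathbf A},\hat{\mathbf B})$ are therefore points of $X$ that form a basis of the range of $\mathbf Y$. By the trisecant lemma, they are the vectors $\boldsymbol\phi(\mathbf a_r,\mathbf b_r)$ up to order and scale. These vectors have no zero entries and $E$ is connected, so they determine the matrices $\mathbf a_r\mathbf b_r^T$. Then (2.1) determines $\mathbf C$. ∎

Let $\mathbf Q(\mathbf A,\mathbf B)$ have one row for each 4-cycle of $E$, with rows $i<i'$ and columns $j<j'$, and one column for each pair $r<s$. Its entries are
$$(a_{ir}a_{i's}-a_{is}a_{i'r})(b_{jr}b_{j's}-b_{js}b_{j'r}).\tag{2.3}$$

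**Theorem 2.2** ([22, Theorem 3.6 and Section 4]). *Suppose that $E$ is connected, that $\mathbf A$ and $\mathbf B$ have no zero entries, and that $\mathbf C$ and $\mathbf Q(\mathbf A,\mathbf B)$ have full column rank. Then the rank-1 terms are unique and the SD method computes them.*

Proposition 2.1 also applies to patterns without 4-cycles. Hence the 4-cycle condition in [22, Theorem 3.5], stated there as necessary and sufficient, is not necessary.

### 2.3. Algebraic algorithms

A *program* is a finite sequence of instructions, each of which creates one complex number. An instruction may

1. load the constant $1$, an entry of $\mathbf Y$, or an entry of a vector $\mathbf t$ of random numbers;
2. add, subtract, multiply or divide two earlier numbers, or conjugate one;
3. extract a root of $x^m+u_1x^{m-1}+\dots+u_m$, where $u_1,\dots,u_m$ are earlier numbers.

The vector $\mathbf t$ has a density over the same field as the factor matrices. The *cost* of a program is its number of instructions multiplied by the product of the degrees of its root extractions.

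A program *finds a term* at $(\mathbf A,\mathbf B,\mathbf C,\mathbf t)$ if, for some choice of the roots, no division by zero occurs and $I+J$ designated numbers form nonzero multiples of $\mathbf a_r$ and $\mathbf b_r$ for some $r$. An *algebraic algorithm of cost $s$* is any procedure that executes, in each run, a program of cost at most $s$. The program may depend on the data in any way, so comparisons, pivoting and rank decisions are free.

The SD method finds a term at polynomial cost. Its ranges and kernels can be computed by Gaussian elimination. One eigenvalue of an $R\times R$ pencil, which is one root of degree $R$, then gives one column of $\boldsymbol\Phi(\mathbf A,\mathbf B)$. The vectors $\mathbf a_r$ and $\mathbf b_r$ are read off along a spanning tree of $E$. The same holds for any method that reduces the problem to an EVD with simple eigenvalues by polynomially many rational operations.

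The model does not cover methods that only approximate the factors. Nor does it cover methods that depend in an essential way on combining many root extractions.

### 2.4. The hardness assumption

Let $q$ be a prime. Let $\mathbf M\in\mathbb F_q^{m\times\lambda}$, $\mathbf x\in\mathbb F_q^\lambda$ and $\mathbf y\in\mathbb F_q^m$ be independent and uniform. Let each entry of $\mathbf e\in\mathbb F_q^m$ independently be uniform with probability $\lambda^{-\delta}$ and zero otherwise.

**Assumption LPN($\delta$).** *For all integers $c_1,c_2\ge1$ and all sufficiently large $\lambda$ the following holds. If $m=\lambda^{c_1}$ and $q$ is a prime with $\lambda^{c_1}$ bits, then no randomized Boolean circuit of size $\lambda^{c_2}$ distinguishes $(\mathbf M,\mathbf M\mathbf x+\mathbf e)$ from $(\mathbf M,\mathbf y)$ with advantage $\lambda^{-c_2}$.*

This is the nonuniform form of the assumption used in [6, 17], which goes back to [1, 16]. No polynomial-time attack is known for any fixed $\delta\in(0,1)$; see [17, Section 1.1]. We put
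$$\kappa(\delta)=\min_{H=1,2,\dots}\ \frac1H\sum_{l=1}^{H+1}\delta^{-l}.\tag{2.4}$$
Then $\kappa(\delta)>1$. For fixed $H$ the expression tends to $1+1/H$ as $\delta\to1$, so $\kappa(\delta)\to1$.

## 3. Equations of fiber sampled tensors

In this section $\mathbf Y$ is an $F\times R$ matrix of variables with $R\le F$, the matrix $\mathbf C$ is $R\times R$, and $\mathbf u$ is a vector of auxiliary variables. An *equation* is a nonzero polynomial $P\in\mathbb Z[\mathbf Y,\mathbf u]$ such that
$$P(\boldsymbol\Phi(\mathbf A,\mathbf B)\mathbf C^T,\mathbf u)=0\quad\text{identically.}$$
The *size* of a polynomial is the least number of loads, additions, subtractions and multiplications that compute it from its variables and $1$. By induction, a polynomial of size $s$ has degree at most $2^s$, and the absolute values of its coefficients sum to at most $2^{2^s}$.

Fix an equation $P$. For subsets $S_1,\dots,S_R$ of $E$, let $\mathbf Z$ be the $F\times R$ matrix in which $z_{fr}$ is a variable if $f\in S_r$ and is zero otherwise. We call the list $(S_1,\dots,S_R)$ *null* if $P(\mathbf Z\mathbf C^T,\mathbf u)$ is the zero polynomial. A null list stays null when its sets are permuted or made smaller. The list $E^{[R]}$ is not null, since $P\neq0$.

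We will exhibit null lists of small sets and show that, if $P$ has small size, they can be enlarged until they reach $E^{[R]}$.

### 3.1. Free sets

The edges of a cycle split into two *halves*, each consisting of every second edge. A set $S\subseteq E$ is *free* if it contains no half of a cycle of $E$.

**Lemma 3.1.** *Every list of free sets is null.*

*Proof.* The polynomial $P(\mathbf Z\mathbf C^T,\mathbf u)$ vanishes whenever all columns of $\mathbf Z$ lie in $X$. So it suffices to show that every vector supported on a free set $S$ lies in $X$.

The substitution $\mathbf y=\boldsymbol\phi(\mathbf a,\mathbf b)$ turns a monomial $\mathbf y^\mu$ into the monomial that records the vertex degrees of the multigraph $\mu$. The polynomials that vanish on $X$ are therefore spanned by the binomials $\mathbf y^\mu-\mathbf y^\nu$ in which $\mu\ne\nu$ have the same degrees.

Given such a binomial, direct the edges with $\mu_f>\nu_f$ from row to column and those with $\mu_f<\nu_f$ from column to row. Every vertex with an incoming edge has an outgoing one, so there is a directed cycle. One of its halves lies in the support of $\mu$ and the other in the support of $\nu$. Neither support is then contained in $S$, and both monomials vanish at every vector supported on $S$. ∎

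### 3.2. Enlarging a null list

A list of sets *covers $U$ $\lambda$ times* if every $f\in U$ belongs to at least $\lambda$ members of the list that are contained in $U$. Put $\gamma=n^{-3}$.

**Lemma 3.2.** *Assume LPN($\delta$) and fix $c,\beta>0$. Let $n$ be sufficiently large and let $P$ have size at most $n^c$. Suppose that $S_2,\dots,S_R$ cover $U\subseteq E$ $\lambda$ times, where $\lambda\ge n^\beta$, and let $\lambda^{-\delta}\le\eta\le1$. If $(U\langle\eta\rangle,S_2,\dots,S_R)$ is null with probability at least $\gamma$, then $(U,S_2,\dots,S_R)$ is null.*

*Proof.* We may assume that $U\neq\emptyset$, so that $\lambda\le R\le n^2$. Since null lists stay null when a set shrinks, we may also assume that $\eta=\lambda^{-\delta}$.

Suppose that $(U,S_2,\dots,S_R)$ is not null. The corresponding polynomial $\tilde P=P(\mathbf Z\mathbf C^T,\mathbf u)$ is nonzero and has size $s\le n^{O(1)}$. Choose an integer $c_1$, depending only on $c$ and $\beta$, with $b:=\lambda^{c_1}\ge2s+n^2$. A nonzero coefficient of $\tilde P$ has at most $2^s$ prime divisors, and there are more than $2^{b/2}$ primes with $b$ bits. So there is a $b$-bit prime $q$ modulo which $\tilde P$ is nonzero. Since $q>R$, any $\lambda$ of the vectors
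$$\mathbf w_r=(1,r,\dots,r^{\lambda-1})^T\in\mathbb F_q^\lambda,\qquad 2\le r\le R,$$
are linearly independent.

We now describe a distinguisher. It keeps $|U|$ rows of its input $(\mathbf M,\mathbf y)$ and indexes them by $U$. Let $\mathbf m_f^T$ be row $f$ of $\mathbf M$, and let $\mathcal R=\{r\ge2:S_r\subseteq U\}$. The distinguisher fills in a matrix $\mathbf Z$ with supports $(U,S_2,\dots,S_R)$ as follows.

- The first column is $\mathbf y$, extended by zeros.
- For each $f\in U$, the entries $z_{fr}$ with $r\in\mathcal R$ and $f\in S_r$ are chosen uniformly subject to $\sum_{r\in\mathcal R}z_{fr}\mathbf w_r=\mathbf m_f$.
- The remaining permitted entries are chosen uniformly.

It then draws $\mathbf C$ and $\mathbf u$ uniformly and accepts if $P(\mathbf Z\mathbf C^T,\mathbf u)=0$ in $\mathbb F_q$.

By the covering hypothesis, the linear map in the second step is onto $\mathbb F_q^\lambda$. If $(\mathbf M,\mathbf y)$ is uniform, all permitted entries of $\mathbf Z$ are therefore independent and uniform. By the Schwartz–Zippel lemma, the acceptance probability is at most $2^s/q\le\gamma/2$.

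If $\mathbf y=\mathbf M\mathbf x+\mathbf e$, then
$$\mathbf z_1=\mathbf e+\sum_{r\in\mathcal R}(\mathbf w_r^T\mathbf x)\,\mathbf z_r .$$
This holds on $U$ by construction and outside $U$ because both sides vanish there. Hence $\mathbf Z\mathbf C^T=[\mathbf e,\mathbf z_2,\dots,\mathbf z_R]\,\tilde{\mathbf C}^T$ for some $\tilde{\mathbf C}$. The noisy positions are distributed as $U\langle\eta\rangle$, so the acceptance probability is at least $\gamma$.

Up to an exponentially small sampling error, the distinguisher is a Boolean circuit of size $n^{O(1)}\le\lambda^{O(1)}$. Its advantage is at least $\gamma/3\ge\lambda^{-O(1)}$, and all exponents depend only on $c$ and $\beta$. This contradicts LPN($\delta$) for large $n$. ∎

We also need a version in which several positions hold the same random set.

**Lemma 3.3.** *Let $\delta,c,\beta,n,P$ be as in Lemma 3.2. Suppose that a list $\mathsf S$ of $R-m$ sets covers $U$ $\lambda$ times, where $\lambda\ge n^\beta$, and let $m\lambda^{-\delta}\le\alpha\le1$. If $V=U\langle\alpha\rangle$ and $(V^{[m]},\mathsf S)$ is null with probability at least $m\gamma$, then $(U^{[m]},\mathsf S)$ is null.*

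*Proof.* Let $W_1,\dots,W_m$ be independent copies of $U\langle\alpha/m\rangle$, and let $\pi_l$ be the probability that $(U^{[l]},W_{l+1},\dots,W_m,\mathsf S)$ is null. The union of the $W_l$ is distributed as $U\langle\alpha'\rangle$ with $\alpha'\le\alpha$. Hence $\pi_0\ge m\gamma$.

Fix $W_{l+1},\dots,W_m$. By Lemma 3.2, either the list with $U$ in position $l$ is null, or the list with $W_l$ in that position is null with probability less than $\gamma$. Averaging gives $\pi_l>\pi_{l-1}-\gamma$. So $\pi_m>0$, and the last list is not random. ∎

### 3.3. Thinning the pattern

Fix $\varepsilon>0$, write $\kappa=\kappa(\delta)$, and let $H$ attain the minimum in (2.4). Put
$$\varepsilon_1=\frac{\varepsilon}{2\kappa},\qquad \alpha=(Dn^{\varepsilon_1})^{-1/H},\qquad\tau_h=\tfrac12\,12^{-h}.\tag{3.1}$$
For $U\subseteq E$ define
$$w(U,\theta)=\sum_{M\subseteq U}\theta^{|M|},\qquad\Delta(U)=\max_j\ \#\{(i,j')\in U:(i,j)\in E\},$$
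where $M$ runs over the sets that are halves of cycles of $E$. Thus $w(U,\theta)$ is the expected number of halves in $U\langle\theta\rangle$.

A half of size $k$ that contains $f$ can be listed as $f=(i_1,j_1),\dots,(i_k,j_k)$ with $(i_{l+1},j_l)\in E$. Therefore
$$\#\{M\subseteq U:\ f\in M,\ |M|=k\}\le\Delta(U)^{k-1}.\tag{3.2}$$

We call $U$ *$h$-sparse* if $w(U,\alpha^h)\le\tau_h$ and, in the case $h\ge1$, also $\alpha^h\Delta(U)\le\tau_h$. This property passes to subsets, and a $0$-sparse set is free. For large $n$ the whole pattern is $H$-sparse, because (2.2) gives
$$w(E,\alpha^H)\le2\sum_{k\ge2}n^{-\varepsilon_1k},\qquad\alpha^H\Delta(E)\le\alpha^Hd_1d_2\le n^{-\varepsilon_1}.$$

**Lemma 3.4.** *Let $n$ be sufficiently large, let $0\le h<H$, and let $U$ be $(h+1)$-sparse. Then:*

*(a) $U\langle\alpha^{h+1}\rangle$ is free with probability at least $1/2$.*

*(b) $V=U\langle\alpha\rangle$ is $h$-sparse with probability at least $1/2$. This also holds conditionally on $f\in V$, for any $f\in U$.*

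*Proof.* Part (a) follows from $w(U,\alpha^{h+1})\le1/2$. For (b), it suffices by monotonicity to prove the conditional statement. Given $f\in V$, (3.2) bounds the expectation of $w(V,\alpha^h)$ by
$$w(U,\alpha^{h+1})+\sum_{k\ge2}\Delta(U)^{k-1}\alpha^{k-1}\alpha^{hk}\le\tau_{h+1}+\sum_{k\ge2}\tau_{h+1}^{k-1}\le3\tau_{h+1}=\frac{\tau_h}4 .$$
So $w(V,\alpha^h)>\tau_h$ has probability at most $1/4$.

If $h\ge1$, put $L=\tau_h\alpha^{-h}\ge\tau_Hn^{\varepsilon_1/H}$. Each of the at most $n$ counts that define $\Delta(V)$ is at most $1$ plus a binomial variable with mean at most $\alpha\Delta(U)\le L/12$. By the Chernoff bound, this variable reaches $L/2$ with probability at most $2^{-L/2}$. So $\Delta(V)>L$ has probability at most $n2^{-L/2}\le1/4$. ∎

### 3.4. Absence of easy equations

We now combine the four lemmas.

**Theorem 3.5.** *Assume LPN($\delta$) and fix $\varepsilon,c>0$. For all sufficiently large $n$, every nonempty pattern, and every $R$ with $D^{\kappa(\delta)}n^\varepsilon\le R\le F$, there is no equation of size at most $n^c$.*

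*Proof.* Suppose that $P$ is such an equation. With the parameters (3.1), define
$$T=\lceil2\alpha^{-1}\ln(2F)\rceil,\qquad m_0=\lceil\alpha^{-1/\delta}\rceil,\qquad m_{h+1}=Tm_h+\lceil(m_h/\alpha)^{1/\delta}\rceil .$$
By induction,
$$m_h\ge\alpha^{-(h+1)/\delta}.\tag{3.3}$$
We also have $m_{h+1}=O(\log n)\,(m_h/\alpha)^{1/\delta}$. For large $n$ this gives
$$m_H\le(\log n)^{O(1)}\alpha^{-(\delta^{-1}+\dots+\delta^{-H-1})}=(\log n)^{O(1)}D^\kappa n^{\varepsilon/2}\le R .$$
Every covering multiplicity below is at least $1/\alpha$, so Lemmas 3.2 and 3.3 apply with $\beta=\varepsilon_1/H$. We prove the following for $h=0,\dots,H$.

*Claim.* Let $U$ be $h$-sparse, let $m_h\le m\le R$, and let $\mathsf S$ be any list of $R-m$ sets. If $(\mathsf A,\mathsf S)$ is null for every list $\mathsf A$ of $m$ free sets, then $(U^{[m]},\mathsf S)$ is null.

For $h=0$ the set $U$ is itself free. Assume the claim for $h$, and let $U$, $m$ and $\mathsf S$ satisfy its hypotheses for $h+1$. Divide the $m$ positions into $T$ groups of size $m_h$ and a remainder of size
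$$m'=m-Tm_h\ge(m_h/\alpha)^{1/\delta}.\tag{3.4}$$
Draw $V_1,\dots,V_T$ independently from the law of $U\langle\alpha\rangle$ conditioned on being $h$-sparse.

**Step 1: Fill the groups.** Apply the claim for $h$ to one group after another, with arbitrary free sets in the positions not yet treated. This shows that
$$(V_1^{[m_h]},\dots,V_T^{[m_h]},\mathsf A,\mathsf S)$$
is null for every list $\mathsf A$ of $m'$ free sets.

**Step 2: Fill the remainder.** By Lemma 3.4(b), each $V_l$ contains a given $f\in U$ with probability at least $\alpha/2$. Hence $V_1\cup\dots\cup V_T=U$ with probability at least $1-Fe^{-\alpha T/2}\ge1/2$.

In that event the groups cover $U$ $m_h$ times. By (3.3) and Lemma 3.4(a), Lemma 3.2 applies with $\lambda=m_h$ and $\eta=\alpha^{h+1}$. Apply it to the $m'$ remaining positions in turn, again with arbitrary free sets in the positions not yet treated. It follows that
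$$(V_1^{[m_h]},\dots,V_T^{[m_h]},U^{[m']},\mathsf S)\tag{3.5}$$
is null with probability at least $1/2$.

**Step 3: Enlarge the groups.** Let $\pi_l$ be the probability that (3.5) is null after $V_1,\dots,V_l$ have been replaced by $U$. Thus $\pi_0\ge1/2$. Fix $V_{l+1},\dots,V_T$, and suppose that the list obtained after $l$ replacements is not null.

The remainder covers $U$ $m'$ times, and $m_h(m')^{-\delta}\le\alpha$ by (3.4). If $V_l$ had the law of $U\langle\alpha\rangle$, Lemma 3.3 would show that the list obtained after $l-1$ replacements is null with probability less than $m_h\gamma$. By Lemma 3.4(b), the conditioning at most doubles this probability. Hence $\pi_l\ge\pi_{l-1}-2m_h\gamma$, and
$$\pi_T\ge\tfrac12-2Tm_h\gamma\ge\tfrac12-2R\gamma>0 .$$
So $(U^{[m]},\mathsf S)$ is null, which proves the claim.

Finally, take $h=H$, $U=E$ and $m=R$. The hypothesis of the claim holds by Lemma 3.1. So $E^{[R]}$ is null, a contradiction. ∎

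## 4. A lower bound for algebraic algorithms

### 4.1. From a program to an equation

A program that succeeds on a set of positive measure still fails on a general matrix $\mathbf Y$, whose range contains no sampled rank-1 matrix. We turn this difference into an equation.

**Proposition 4.1.** *Let $R\le F-I-J+1$. If a program of cost $s$ finds a term on a set of tuples $(\mathbf A,\mathbf B,\mathbf C,\mathbf t)$ of positive measure, then there is an equation of size $(s+n+K)^{O(1)}$.*

*Proof.* All success sets below are semialgebraic, hence measurable.

**Step 1: Normalize the program.** Write $\mathbf C=\mathbf C_0\mathbf C_1$, where $\mathbf C_0$ is $K\times R$ and $\mathbf C_1$ is $R\times R$. For nonsingular $\mathbf C_1$, the map $\mathbf C_0\mapsto\mathbf C$ is a linear bijection. By Fubini's theorem, the program succeeds on a set of $(\mathbf A,\mathbf B,\mathbf C_0,\mathbf C_1,\mathbf t)$ of positive measure. Its input is $(\boldsymbol\Phi(\mathbf A,\mathbf B)\mathbf C_1^T)\mathbf C_0^T$. By including $\mathbf C_0$ among the random numbers, we may thus assume that $K=R$.

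For a successful output $(\mathbf a,\mathbf b)$, the vector $\boldsymbol\phi(\mathbf a,\mathbf b)$ is generically a nonzero element of the range of $\mathbf Y$. We append a Gaussian elimination that finds $\mathbf z\ne\mathbf 0$ with
$$\mathbf Y\mathbf z-\boldsymbol\phi(\mathbf a,\mathbf b)=\mathbf 0.\tag{4.1}$$
One of the finitely many pivot orders works on a set $\Omega$ of positive measure.

We remove conjugations by computing the conjugate of each number alongside it. This doubles the length and squares the product of the root degrees. For real factors the inputs are $\mathbf v=(\mathbf Y,\mathbf t)$. For complex factors they are $\mathbf v=(\mathbf Y,\mathbf t,\mathbf Y',\mathbf t')$, where the primed inputs receive the conjugates. From now on, the entries of $\mathbf v$ are independent complex variables.

**Step 2: Execute the program symbolically.** Start from the ring $\mathbb Z[\mathbf v]$, and store each number as a numerator and a denominator. At a root extraction, bring the coefficients to a common denominator, say $u_l=p_l/p_0$. Adjoin an element $\xi$ subject to
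$$\xi^m+\sum_{l=1}^mp_lp_0^{\,l-1}\xi^{m-l}=0,$$
and store the root as $\xi/p_0$. The final ring $\mathcal A$ is a free $\mathbb Z[\mathbf v]$-module whose rank is the product of the root degrees.

Represent each element by its multiplication matrix. When a root is adjoined, the old matrices are repeated along the diagonal and $\xi$ becomes a block companion matrix. All matrix entries therefore have polynomial size. So do the coefficients of the characteristic polynomials, which can be computed without divisions [4].

Let $g_f\in\mathcal A$ be the numerator of entry $f$ of the left side of (4.1). Write its characteristic polynomial as $x^{k_f}\chi_f(\mathbf v,x)$, where $\chi_f(\mathbf v,0)$ is not the zero polynomial. Then
$$P(\mathbf v)=\prod_{f\in E}\chi_f(\mathbf v,0)$$
is nonzero and has size $(s+n+K)^{O(1)}$.

**Step 3: Show that $P$ vanishes on successful inputs.** Let $\mathbf v_0$ come from a point of $\Omega$, and suppose that $P(\mathbf v_0)\ne0$. The successful run defines a homomorphism $\mathcal A\to\mathbb C$ that extends evaluation at $\mathbf v_0$. It sends every $g_f$ to zero and no denominator to zero.

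The roots of a monic polynomial depend continuously on its coefficients. For $\mathbf v$ near $\mathbf v_0$, we can therefore choose the adjoined roots one after another so that they tend to their original values as $\mathbf v\to\mathbf v_0$. By the Cayley–Hamilton theorem, the resulting value $x$ of $g_f$ satisfies $x^{k_f}\chi_f(\mathbf v,x)=0$. Since $x\to0$ and $\chi_f(\mathbf v_0,0)\ne0$, we get $x=0$ for all $\mathbf v$ near $\mathbf v_0$. The denominators and $\mathbf z$ remain nonzero. Hence (4.1) has a solution with $\mathbf z\neq\mathbf 0$ for every $\mathbf Y$ in a nonempty open subset of $\mathbb C^{F\times R}$.

This is impossible. After scaling some $z_r$ to $1$, (4.1) determines column $r$ of $\mathbf Y$ from the other columns, the other entries of $\mathbf z$, and a point of $X$. Such matrices form a set of dimension at most
$$F(R-1)+(R-1)+(I+J-1)<FR .$$

**Step 4: Extract the equation.** For real factors, $P(\boldsymbol\Phi(\mathbf A,\mathbf B)\mathbf C^T,\mathbf t)$ vanishes on $\Omega$ and hence identically. So $P$ is an equation.

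For complex factors, recall that a polynomial in complex variables and their conjugates that vanishes on a set of positive measure has only zero coefficients. Thus $P(\mathbf Y,\mathbf t,\mathbf Y',\mathbf t')=0$ whenever both $\mathbf Y$ and $\mathbf Y'$ have the form (2.1). Consider
$$P(\boldsymbol\Phi(\mathbf A,\mathbf B)\mathbf C^T,\mathbf t,\mathbf Y',\mathbf t').$$
If this polynomial is zero, then $P$ is an equation in $\mathbf Y$ with $\mathbf u=(\mathbf t,\mathbf Y',\mathbf t')$. Otherwise it is itself an equation in $\mathbf Y'$ with $\mathbf u=(\mathbf A,\mathbf B,\mathbf C,\mathbf t,\mathbf t')$. ∎

### 4.2. The bound for an arbitrary pattern

**Theorem 4.2.** *Assume LPN($\delta$) and fix $\varepsilon,c>0$. Let $n=\max(I,J)$ be sufficiently large and let $K\le n^c$. For every pattern and every $R$ with*
$$D^{\kappa(\delta)}n^\varepsilon\le R\le F-I-J+1,\tag{4.2}$$
*and for generic $(\mathbf A,\mathbf B,\mathbf C,\mathbf t)$, no program of cost at most $n^c$ finds a term. If moreover $E$ is connected and $K\ge R$, the rank-1 terms are generically unique.*

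*Proof.* By Proposition 4.1 and Theorem 3.5, each such program succeeds only on a set of measure zero. There are finitely many such programs. The last statement is Proposition 2.1. ∎

The exceptional set is common to all programs. This is why an algorithm may choose its program from the data in any way.

## 5. Randomly sampled fibers

Let $I=J=n$, and observe each fiber independently with probability $p=d/n$. The expected number of fibers is $nd$. "With high probability" refers to the pattern and to $n\to\infty$.

### 5.1. A guarantee for the SD method

Proposition 3.3 of [22] asserts that $\mathbf Q(\mathbf A,\mathbf B)$ generically has full column rank when $N_2\ge\binom R2$. The argument there counts the selected rows but does not establish their independence, so we prove what we need. Sparse specializations of a similar kind are used for complete patterns in [8].

**Proposition 5.1.** *If $R\ge2$ and $d\ge500\sqrt R\ln n$, then with high probability $\mathbf Q(\mathbf A,\mathbf B)$ generically has full column rank.*

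*Proof.* Let $N\le3\sqrt R$ be the least odd integer with $N^2\ge R$. Choose $4N$ disjoint classes of $m=\lfloor n/(4N)\rfloor$ rows, indexed by a *layer* in $\{1,2,3,4\}$ and an element of $\mathbb Z_N$. Do the same for the columns. Since $n\ge d$, we have $m\ge n/(8N)$ and hence $mp\ge20\ln n$.

Fix two row classes and two column classes. For $\lceil m/2\rceil$ rows of the first row class in turn, pick an unused neighbor in each of the two column classes. This fails with probability at most $2ne^{-mp/2}\le2n^{-9}$. It produces $\lceil m/2\rceil$ disjoint pairs of columns. The probability that no row of the second row class is adjacent to both columns of some pair is at most $e^{-m^2p^2/2}\le n^{-9}$. There are at most $n^4$ choices of classes. So with high probability, every choice carries a 4-cycle with one vertex in each class.

Assign distinct points $(x_r,y_r)\in\mathbb Z_N^2$ to the terms. Give term $r$ the label $(x_r,y_r)$ in layers 1 and 2, and the label $(x_r+y_r,x_r-y_r)$ in layers 3 and 4. Both labelings are injective because $N$ is odd. Let $a_{ir}$ be a variable if the class of row $i$ equals the first coordinate of the label of $r$ in the layer of $i$, and zero otherwise. Define $b_{jr}$ in the same way from the second coordinate.

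Any two terms $r\ne s$ differ in both coordinates under one of the two labelings. Let these labels be $(x,y)$ and $(x',y')$. In each of the two corresponding layers, take a 4-cycle through the row classes $x,x'$ and the column classes $y,y'$. By (2.3), the two resulting rows of $\mathbf Q$ vanish outside at most two columns. These are the column $\{r,s\}$ and the column of the terms labeled $(x,y')$ and $(x',y)$, if both terms exist.

The entries in these columns are signed monomials in pairwise disjoint sets of variables. So this submatrix generically has full column rank, and every vector in the kernel of $\mathbf Q$ vanishes at $\{r,s\}$. This holds for all pairs. Thus $\mathbf Q$ has full column rank at some $(\mathbf A,\mathbf B)$, and hence generically. ∎

### 5.2. The threshold

**Theorem 5.2.** *Fix $\varepsilon,c>0$ and $\delta\in(0,1)$. Let $2\le R\le K\le n^c$ and $d\ge2\ln n+2R/n$. With high probability the following hold for generic factor matrices and generic $\mathbf t$.*

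*(i) The rank-1 terms are uniquely determined.*

*(ii) If $d\ge500\sqrt R\ln n$, the SD method computes them.*

*(iii) If LPN($\delta$) holds, $R\ge n^\varepsilon$ and $d\le R^{1/(2\kappa(\delta))-\varepsilon}$, then no program of cost at most $n^c$ finds a term.*

*If LPN($\delta$) holds for every $\delta<1$, the conclusion of (iii) holds whenever $R\ge n^\varepsilon$ and $d\le R^{1/2-\varepsilon}$.*

*Proof.* Since $d\ge2\ln n$, the pattern is connected with high probability [20]. By the Chernoff bound, with high probability $F\ge\frac34nd\ge2n+R$ and $d_1,d_2\le6d$. Part (i) now follows from Proposition 2.1, and part (ii) from Proposition 5.1 and Theorem 2.2.

The expectation of $N_k$ is at most $d^{2k}$. By Markov's inequality, the probability that $N_k>(d^2\ln n)^k$ for some $k$ is at most $\sum_{k\ge2}(\ln n)^{-k}=o(1)$. So $D\le36d^2\ln n$ with high probability. Under the hypotheses of (iii), and for large $n$,
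$$D^\kappa\le(36\ln n)^\kappa R^{1-2\kappa\varepsilon}\le Rn^{-\varepsilon^2}.$$
Hence Theorem 4.2 applies with $\varepsilon^2$ in place of $\varepsilon$. For the last statement, choose $\delta$ with $1/(2\kappa(\delta))\ge(1-\varepsilon)/2$ and apply (iii) with $\varepsilon/2$. ∎

### 5.3. Illustrations

*Three fibers per row and column.* Let $E$ be a connected 3-regular bipartite graph on $n+n$ vertices whose girth $g$ tends to infinity, and let $K=R$. We have $N_k\le9^kn$, and $N_k=0$ for $2k<g$. Hence $D\le9n^{2/g}=n^{o(1)}$. The $3n$ fibers generically determine the CPD for every $R\le n+1$. Yet LPN($\delta$) for any one value of $\delta$ excludes algebraic algorithms of polynomial cost throughout the range $n^\varepsilon\le R\le n+1$.

*A designed grid.* Let $2\le R\le\min(n,K)$. Observe the first row, the first column, and the first $R$ positions of the second row. These $2n+R-2<3n$ fibers form a connected pattern that contains a $2\times R$ grid. The corresponding rows of $\mathbf Q$ form the second compound matrix of an $R\times R$ submatrix of $\mathbf B$, with generically nonzero column scalings. So Theorem 2.2 applies generically. This pattern has fewer fibers than the previous one and is easy. Under the LPN assumption, the grid sampling of [22] thus has a computational advantage that no algebraic algorithm of polynomial cost can recover from the previous pattern.

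## 6. Conclusion

We have determined how far the fiber sampling approach can be improved on random patterns. If LPN over large fields is hard for every noise exponent below one, then for $R\ge n^\varepsilon$ the number $n\sqrt R$ is optimal, up to arbitrarily small powers of $R$, among exact algebraic algorithms of polynomial cost. Uniqueness already holds at $O(n\log n+R)$ fibers. The reason is that sparse vectors are limits of sampled rank-1 matrices, so that an algorithm for generic factors would distinguish noisy codewords from random words. We have not treated approximate methods or algorithms whose root degrees have a superpolynomial product.
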